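\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Systematic Self-Synchronizing Codes\\ Beyond the Square-Root Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A difference system of sets (DSS) makes an arbitrary block code self-synchronizing by inserting a fixed marker, which takes $\Omega(\sqrt{\rho n})$ symbols for length $n$ and comma-free index $\rho$. We show that this square-root cost disappears when the marker may depend on the payload, although the payload is still sent unchanged in fixed positions. Whenever a $q$-ary code of length $n$ and index $\rho$ exists at all, the least redundancy of such a systematic code is $\Theta(\rho+\log_q n)$. It is $\log_q n+O(1)$ for $\rho=1$ and $(1+o(1))\log_q n$ for $\rho=o(\log_q n)$. These bounds are attained with linear-time encoding and a linear-time test of alignment. For fixed $q$ and constant relative index $\delta<\theta=1-1/q$, a bounded number of markers achieves any information rate below $1-\delta/\theta$. In comparison, optimal DSSes have limiting rate $1-\sqrt{\delta/\theta}$, and no systematic code has rate above $1-\delta$.
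\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver that joins a stream of symbols at an arbitrary moment has to find where the blocks begin before it can decode them. This task, frame synchronization, has been studied since the early years of coding theory \cite{GGW,Gilbert}. Ideally it is handled by a separate layer that adds a few symbols to each block and leaves the others alone, so that any error-correcting code and any decoder can be used underneath. This paper asks how many symbols such a layer needs.

Let $q,n\geq2$, write $I_n=\{0,\dots,n-1\}$, and take $\Z_q=\{0,\dots,q-1\}$ as the alphabet. Throughout, $\theta=1-1/q$. The \textit{splices} of two words $\bs{x},\bs{y}\in\Z_q^n$, which may be equal, are the words $(x_t,\dots,x_{n-1},y_0,\dots,y_{t-1})$ with $1\leq t\leq n-1$. They are what a misaligned receiver sees. A nonempty code $\mathcal{C}\subseteq\Z_q^n$ is \textit{self-synchronizing} with \textit{comma-free index} $\rho$ if every codeword is at Hamming distance at least $\rho$ from every splice of codewords. Codes of index $1$ are called \textit{comma-free}.

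The code is \textit{systematic} with \textit{check set} $J\subseteq I_n$ if every assignment of symbols to $I_n\setminus J$ extends to exactly one codeword. We call the part of a codeword outside $J$ its \textit{payload} and the part on $J$ its \textit{marker}. The \textit{redundancy} is $r=|J|$ and the \textit{information rate} is $1-r/n$. A systematic self-synchronizing code is precisely a layer of the kind described above, since its payloads can be the codewords of any code of length $n-r$.

The classical solution gives all codewords the same marker. Such a code is equivalent to a \textit{difference system of sets} (DSS), a design introduced by Levenshtein \cite{Lev71}; see \cite{Lev04,FT13} for the literature. Its cost obeys a square-root law.

\begin{theorem}[Levenshtein \cite{Lev71}]\label{thm:lev}
A $q$-ary DSS of length $n$ and index $\rho$ has redundancy at least $\sqrt{\rho(n-1)/\theta}$.
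\end{theorem}

Tsunoda and Fujiwara proved that this bound is asymptotically tight when the \textit{relative index} $\rho/n$ is constant.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF}]\label{thm:tf}
For fixed $q\geq2$ and $p\in(0,1)$, there are $q$-ary DSSes of length $n$, redundancy $\lfloor pn\rfloor$, and index $\theta p^2n-o(n)$. Consequently, for fixed $\delta\in(0,\theta)$, the best information rate of a DSS of index $\lceil\delta n\rceil$ tends to $1-\sqrt{\delta/\theta}$.
\end{theorem}

For small $\delta$, synchronization by a DSS therefore costs far more than error correction, for which a loss of $O(\delta\log(1/\delta))$ in rate suffices. Markers that depend affinely on the payload do not remove the square root either: Bassalygo \cite{Bas} proved that a comma-free coset of a linear code has redundancy at least $\sqrt n$.

Much smaller redundancy is known for codes that are not required to be systematic. Comma-free codes can have redundancy $\log_q n+O(1)$ \cite{Gilbert,Eastman}, and Levenshtein \cite{Lev69} found the order of the largest binary codes that synchronize under, and correct, a fixed number of errors. Efficient encoders of logarithmic redundancy appear in \cite{MWV,LY}, and those of Levy and Yaakobi \cite{LY} also tolerate errors. These encoders rewrite the data to avoid forbidden patterns, so the separation from error correction is lost. To our knowledge, no systematic comma-free codes of redundancy $o(\sqrt n)$ were known.

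Let $s_q(n,\rho)$ be the least redundancy of a systematic $q$-ary code of length $n$ and comma-free index $\rho$. A single word is a systematic code with $J=I_n$, so $s_q(n,\rho)$ is finite whenever any code of index $\rho$ exists. Our main result determines its order for all parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all integers $q,n\geq2$ and $\rho\geq1$ for which $s_q(n,\rho)$ is finite,
\begin{align*}
s_q(n,\rho)&\geq\max\left\{\rho,\ \log_q n+\left\lfloor\tfrac{\rho-1}{2}\right\rfloor\right\},\\
s_q(n,\rho)&\leq\log_q n+C\left(\rho+\sqrt{(\rho-1)\log_q n}\right).
\end{align*}
The upper bound is met by a code whose encoder and alignment test run in time $O(n)$.
\end{theorem}

An alignment test, defined in Section~\ref{subsec:test}, decides whether $n$ consecutive received symbols with fewer than $\rho/2$ errors form a frame. The theorem gives
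\[
s_q(n,\rho)=\Theta(\rho+\log_q n),\qquad s_q(n,1)=\log_q n+O(1).
\]
For fixed $q$, it also shows that $s_q(n,\rho)\sim\log_q n$ if and only if $\rho=o(\log n)$. No comma-free code has more than $q^n/n$ words \cite{GGW}, so at index $1$ the requirement of being systematic costs only a bounded number of symbols.

Our second result gives an explicit leading constant for large indices, including the range of Theorem~\ref{thm:tf}.

\begin{theorem}\label{thm:rate}
Fix $q\geq2$, and let $\rho=\rho(n)$ with $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\rho/\sqrt n\to\infty$ and $\rho\leq(\theta-\eta)n$ for a constant $\eta>0$, there are systematic codes of index $\rho$ with $e^{o(\rho)}$ distinct markers and redundancy at most $(1+o(1))\rho/\theta$.
\item[(ii)] If $\rho\to\infty$ and $\rho=o(n)$, systematic codes of index $\rho$ with $e^{o(\rho)}$ distinct markers have redundancy at least $(1-o(1))\rho/\theta$.
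\item[(iii)] For constants $\delta\in(0,\theta)$ and $R<1-\delta/\theta$ and all large $n$, there is a systematic code of index $\lceil\delta n\rceil$ and information rate at least $R$ whose number of markers is bounded independently of $n$. Its encoder and alignment test run in time $O(n\log n)$.
\end{enumerate}
\end{theorem}

Thus the limiting fraction of redundant symbols in Theorem~\ref{thm:tf} can be squared, for every $q$ and every $\delta\in(0,\theta)$. For binary codes with $\delta=0.02$, the achievable rate rises from $0.80$ to $0.96$, while no systematic code exceeds $0.98$.

The difficulty in both theorems is that the payload is arbitrary and may be filled with imitations of any marker. For Theorem~\ref{thm:main}, we extract reference points from the content of the stream and record the position of the frame relative to them. For Theorem~\ref{thm:rate}, the sender chooses a marker that outranks all the imitations.

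Section~\ref{sec:pre} collects the tools and proves the lower bounds. Sections~\ref{sec:main} and \ref{sec:rate} prove Theorems~\ref{thm:main} and \ref{thm:rate}. Section~\ref{sec:conclusion} gives an application to error correction and some open problems.

\section{Preliminaries}\label{sec:pre}

Running times count arithmetic operations on integers of $O(\log(qn))$ bits. The description of a code is chosen once, and its choice is not counted.

\subsection{Alignment Tests}\label{subsec:test}

An \textit{alignment test of margin $\rho$} for a code $\mathcal{C}$ is a function $D\colon\Z_q^n\to\mathbb{R}$ with three properties:
\begin{itemize}
\item changing one symbol changes $D$ by at most $1$;
\item $D\leq0$ on every codeword;
\item $D\geq\rho$ on every splice of codewords.
\end{itemize}
A code with such a test has comma-free index $\rho$. Moreover, a window of $n$ symbols that is taken from a stream of codewords and suffers fewer than $\rho/2$ substitutions is aligned if and only if its value of $D$ is less than $\rho/2$. We establish the index of each of our codes by giving a test.

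\subsection{Tournaments and Concentration}

A \textit{tournament} is a finite set in which, of any two distinct elements, exactly one \textit{beats} the other, and no element beats itself.

\begin{theorem}[Erd\H{o}s \cite{Erdos}]\label{thm:erdos}
For every $N\geq1$ there is a tournament with $O(N^22^N)$ elements in which, for any set of at most $N$ elements, some element beats all of them.
\end{theorem}

\begin{theorem}[Hoeffding \cite{Hoeffding}]\label{thm:hoeffding}
Let $X$ be a sum of at most $r$ independent random variables with values in $[0,1]$, and let $x>0$. Each of the events $X\geq\mathbb{E}(X)+x$ and $X\leq\mathbb{E}(X)-x$ has probability at most $e^{-2x^2/r}$.
\end{theorem}

\subsection{Lower Bounds for Systematic Codes}

\begin{proposition}\label{prop:lower}
A systematic code of length $n$, index $\rho\geq1$, and redundancy $r$ with $M$ distinct markers satisfies $r\geq\rho$, $r\geq\log_q n+\lfloor(\rho-1)/2\rfloor$, and
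\begin{equation}\label{eq:few}
\rho\leq\theta r+\frac{r^2}{qn}+\sqrt{\frac{r\ln(2M)}{2}}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Every splice agrees with some codeword outside the check set $J$. Hence $r\geq\rho$.

Put $f=\lfloor(\rho-1)/2\rfloor$, fix $f$ check positions, and let $\mathcal{C}^+$ consist of the $q^{n-r+f}$ words that agree with a codeword outside these positions. A nontrivial cyclic shift of a codeword is a splice, and $2f<\rho$, so the $n$ cyclic shifts of $\mathcal{C}^+$ are disjoint. Thus $nq^{n-r+f}\leq q^n$, which is the second bound.

By averaging, there is a $t$ with $1\leq t\leq n-1$ such that at most $r(r-1)/(n-1)\leq r^2/n$ elements $i\in J$ have $i+t\in J$ modulo $n$. Let $J'$ be the rest of $J$. Take a codeword $\bs{z}$ with uniformly random payload and consider the splice $\bs{y}$ given by $y_i=z_{(i+t)\bmod n}$. Its symbols on $J'$ are independent and uniform. Put $x=\sqrt{r\ln(2M)/2}$. By Theorem~\ref{thm:hoeffding} and the union bound, with probability at least $1/2$ every marker agrees with $\bs{y}$ in at least $|J'|/q-x$ positions. The codeword that equals $\bs{y}$ outside $J$ is then within distance $r-|J'|/q+x$ of $\bs{y}$, and \eqref{eq:few} follows.
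\end{IEEEproof}

\section{The Proof of Theorem \ref{thm:main}}\label{sec:main}

The lower bound is in Proposition~\ref{prop:lower}. The construction has three stages. We first define sparse reference points, called anchors. We use them to build short words, called cells, that can overlap substantially only if they carry the same message. A codeword is then a row of cells.

\subsection{Anchors}

The rule below is a form of locally consistent parsing \cite{SV}. Its ranks come from the deterministic coin tossing of Cole and Vishkin \cite{CV}, and the device of merging only short blocks comes from restricted recompression \cite{KRRW,EK}. In our version a block is remembered only through its sum modulo $64$. This can leave long stretches with no anchor, but we show that a bounded number of check symbols always suffices to create one.

\begin{lemma}\label{lem:anchor}
For every integer $\tau\geq16$, there is a translation-invariant rule that assigns to each $\bs{u}\in\Z_q^{\Z}$ a set of integers, called its \emph{anchors}, with the following properties.
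\begin{enumerate}
\item[(i)] Whether $x$ is an anchor depends only on the symbols in $[x-50\tau,x+50\tau)$.
\item[(ii)] Distinct anchors are at least $\tau$ apart.
\item[(iii)] For every $\bs{u}$ and every $s\in\Z$, the symbols in $[s,s+128)$ can be overwritten so that the resulting word has an anchor in $[s-250\tau,s+250\tau]$.
\end{enumerate}
The anchors in an interval of length $L\geq\tau$ can be listed in time $O(L)$, and the symbols in (iii) can be found in time $O(\tau)$.
\end{lemma}
\begin{IEEEproof}
Put $\lambda_j=(3/2)^j$. We define sets $\Z=B_0\supseteq B_1\supseteq\cdots$ depending on $\bs{u}$. Two consecutive elements $x<y$ of $B_j$ are \textit{neighbors} at level $j$ if $y-x\leq\lambda_j$. In that case $[x,y)$ is a \textit{block}, and its \textit{color} is the integer sum $u_x+\dots+u_{y-1}$ reduced modulo $64$.

Each $x\in B_j$ has a \textit{rank} at level $j$. The rank is $\infty$ if $x$ has fewer than two neighbors. Otherwise, let $c$ and $c'$ be the colors of the blocks to the left and right of $x$. If $c=c'$, the rank is $0$. If $c\neq c'$, it is $1+2i+c_i$, where $i\in I_6$ is the lowest binary place in which $c$ and $c'$ differ and $c_i$ is that bit of $c$. Finite ranks are at most $12$. Also,
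\begin{equation}\label{eq:cv}
\text{neighbors never have the same finite positive rank.}
\end{equation}
Indeed, if three successive blocks with colors $c,c',c''$ gave the same positive rank twice, the place $i$ would be the same and $c_i=c_i'$, contrary to the choice of $i$.

Let $B_{j+1}$ consist of those $x\in B_j$ whose rank is $\infty$ or exceeds the ranks of both neighbors. We say that these points \textit{survive}.

\textit{Locality.} Whether $x\in B_j$ depends only on the symbols within distance $4\lambda_j$ of $x$. This follows by induction, because survival of $x$ is determined by $B_j$ and $\bs{u}$ within distance $2\lambda_j$ of $x$, and $2\lambda_j+4\lambda_j=4\lambda_{j+1}$.

\textit{Sparsity.} Every real interval $X$ of length $L$ satisfies
\begin{equation}\label{eq:sparse}
|B_j\cap X|\leq 6L/\lambda_j+2.
\end{equation}
This is clear for $j=0$. For the induction step, split $B_j\cap X$ into maximal chains of successive neighbors. Different chains are more than $\lambda_j$ apart, so there are at most $L/\lambda_j+1$ chains. Two neighbors both survive only if both have rank $\infty$, in which case their chain contains no other point. Hence a chain of $m$ points has at most $m/2+1$ survivors, and
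\[
|B_{j+1}\cap X|\leq\frac{3L}{\lambda_j}+1+\frac{L}{\lambda_j}+1=\frac{6L}{\lambda_{j+1}}+2.
\]

\textit{The rule.} Choose $h$ with $8\tau\leq\lambda_h<12\tau$, and write $\lambda=\lambda_h$, so that $\lambda\geq128$. Call $x$ an anchor if $x\in B_h$ and $B_h$ has no point in $(x-\tau,x)$. Property (ii) is immediate, and (i) holds because $4\lambda+\tau<50\tau$. By \eqref{eq:sparse}, an interval of length $8\tau$ contains at most $8$ points of $B_h$. Starting from any point of $B_h$ and moving left across gaps shorter than $\tau$, we therefore reach an anchor within $7$ moves.

\textit{Creating an anchor.} We may take $s=0$. For $1\leq d\leq64$, let $\bs{u}^{(d)}$ be obtained by writing $d$ ones followed by $128-d$ zeros in $[0,128)$. Since $18\lambda+7\tau<250\tau$, it is enough to show that $B_h$ meets $X=[-18\lambda,18\lambda]$ for some $\bs{u}^{(d)}$. Suppose that it never does.

Fix $d$, let $j<h$ be the largest level for which $B_j$ meets $X$, and let $x_1<\dots<x_m$ be the points of $B_j\cap X$. None survives, so each has two neighbors. Thus blocks of level $j$ cover $X$, and every closed subinterval of $X$ of length $\lambda_j$ meets $B_j$.

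Suppose that $x_i$ has positive rank and $1<i<m$. Since $x_i$ does not survive, \eqref{eq:cv} shows that one of its neighbors has larger rank. Repeating the argument at that neighbor, we see that the ranks increase strictly all the way to $x_1$ or to $x_m$. They are at most $12$, so $i\leq12$ or $m+1-i\leq12$. Hence every $x_i$ of positive rank is within $12\lambda_j<12\lambda$ of an end of $X$, and
\begin{equation}\label{eq:zero}
\text{all points of $B_j\cap[-6\lambda,6\lambda]$ have rank $0$.}
\end{equation}

At level $0$, the point $d$ separates a one from a zero and has positive rank. So $j\geq1$ by \eqref{eq:zero}. The points $65,\dots,127$ have rank $0$ at level $0$ and are therefore absent from $B_j$. As blocks of level $j$ cover $X$, we obtain $\lambda_j\geq64$.

Now let $d$ vary. The words $\bs{u}^{(d)}$ differ only in $[0,64)$, so by locality the sets $B_0,\dots,B_h$ are independent of $d$ outside $(-5\lambda,5\lambda)$. The level $j$ is the largest one for which $B_j$ meets $[-6\lambda,-5\lambda]$, so it too is independent of $d$. We can therefore fix points $y\in[-6\lambda,-5\lambda]$ and $y'\in[5\lambda,6\lambda]$ that lie in $B_j$ for all $d$. The color $c$ of the block to the left of $y$ is independent of $d$, and by \eqref{eq:zero} every block between $y$ and $y'$ has this color. If $m_d=|B_j\cap[y,y')|$ is the number of these blocks, then
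\[
\sum_{i=y}^{y'-1}u_i^{(d)}\equiv c\,m_d\pmod{64}.
\]
The left side takes all $64$ residues as $d$ varies. However, $B_j$ is independent of $d$ outside $[-4\lambda_j,64+4\lambda_j]$. This interval has length at most $9\lambda_j$, so by \eqref{eq:sparse} it contains at most $56$ points of $B_j$. Hence $m_d$ takes at most $57$ values. This contradiction proves (iii).

\textit{Running time.} By locality, only an interval of length $O(L)$ needs to be processed. With prefix sums, each point of each level takes constant time, and \eqref{eq:sparse} bounds the total by $O(\sum_{j\leq h}(L/\lambda_j+1))=O(L)$. For (iii), try all $64$ values of $d$.
\end{IEEEproof}

\subsection{Cells}

Let $k\geq1$ and $w\geq4000(k+16)$ be integers, and use Lemma~\ref{lem:anchor} with $\tau=\lfloor w/4000\rfloor\geq k+16$. For $\bs{u}\in\Z_q^w$, a position $x\in[50\tau,w-600\tau]$, and $0\leq j\leq k$, define
\[
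\Phi_j(x)=\sum_{\substack{0\leq i<600\tau\\ i\equiv j\ (\mathrm{mod}\ k+1)}}u_{x+i}\ \in\Z_q.
\]
Such a position $x$ is \textit{active} if it is an anchor and $\Phi_0(x)+\dots+\Phi_k(x)=0$. The \textit{reading} at $x$ is $(\Phi_0(x),\dots,\Phi_{k-1}(x))$. Both notions depend only on the symbols in $[x-50\tau,x+600\tau)$.

We call $\bs{u}$ a \textit{cell} if it has an active position and its last active position is at most $550\tau$. That position is the \textit{base} of the cell, and the reading there is its \textit{message}. A cell can be recognized, and its base and message computed, in time $O(w)$.

\begin{lemma}\label{lem:overlap}
Place two cells with bases $a$ and $a'$ on $\Z$, starting at positions $s$ and $s'$ with $|s-s'|\leq2w/3$. If they agree where they overlap, then $s+a=s'+a'$ and their messages are equal.
\end{lemma}
\begin{IEEEproof}
By symmetry, assume that $x=s'+a'\geq s+a$. Then $x-50\tau\geq s$, and
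\[
x+600\tau\leq s'+1150\tau\leq s'+w/3\leq s+w.
\]
So $[x-50\tau,x+600\tau)$ lies in the first cell as well as in the second. Hence $x-s$ is active in the first cell, and its reading is the message of the second. Since $x-s\geq a$ and $a$ is the last active position, $x-s=a$.
\end{IEEEproof}

\begin{lemma}\label{lem:cell}
There is a set $J_0\subseteq I_w$ with $|J_0|\leq k+4000$ that has the following property. For every function $\mu\colon I_w\to\Z_q^k$, every assignment to $I_w\setminus J_0$ can be completed to a cell whose message is $\mu(a)$, where $a$ is its base. This takes time $O(w)$ and one evaluation of $\mu$.
\end{lemma}
\begin{IEEEproof}
Let $J_0$ be the union of the sets of integers
\begin{align*}
J_1&=[300\tau,300\tau+128),\\
J_2&=[600\tau,600\tau+k],\\
J_3&=\tau\Z\cap[650\tau,w).
\end{align*}
As $w<4000(\tau+1)\leq4250\tau$, we have $|J_0|\leq128+(k+1)+3600$. We use Algorithm~\ref{alg:cell}.

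\begin{algorithm}[H]
\caption{Completion of a payload to a cell}\label{alg:cell}
\begin{algorithmic}[1]
\STATE Put $0$ in every position of $J_0$
\STATE Overwrite $J_1$ so that $[50\tau,550\tau]$ contains an anchor, and let $a$ be the least such anchor
\STATE Set the symbols in $J_2$ so that $a$ is active with reading $\mu(a)$
\WHILE{some position greater than $a$ is active}
\STATE Let $x$ be the least such position, and add $1$ to $u_g$, where $g$ is the multiple of $\tau$ in $[x+599\tau,x+600\tau)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Line 2 is possible by Lemma~\ref{lem:anchor}(iii), applied to the word padded with zeros. The later lines change nothing in $[0,600\tau)$, so $a$ remains an anchor. Line 3 is possible because $J_2\subseteq[a,a+600\tau)$ contains exactly one term of each of $\Phi_0(a),\dots,\Phi_k(a)$.

In line 5, both $a$ and $x$ are anchors, so $x\geq a+\tau$. Thus $650\tau\leq g<w$ and $g\in J_3$. Changing $u_g$ does not alter which positions up to $x$ are anchors, and it makes $x$ inactive. Every anchor $x'<x$ has $x'+600\tau\leq x+599\tau\leq g$, so the sums at $x'$ are unchanged. After line 5, therefore, $a$ is still active with the same reading, and no position in $(a,x]$ is active.

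Since $x$ remains an anchor, its value increases by at least $\tau$ in each round. The loop ends after at most $4250$ rounds, each taking time $O(w)$. At that point $a$ is the last active position.
\end{IEEEproof}

\subsection{Codewords}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Write $L=\log_q n$. We first choose integers $K$ and $k$ and functions $\mu_i\colon I_n\to\Z_q^k$, indexed by $i\in\Z_K$, with two properties.
\begin{enumerate}
\item[(A)] For each nonzero $j\in\Z_K$, there are at least $\rho$ indices $i$ for which $\mu_i$ and $\mu_{i+j}$ have disjoint images.
\item[(B)] For each integer $\sigma$ with $0<|\sigma|<n$, there are at least $\rho$ indices $i$ such that $\mu_i(a)\neq\mu_i(a')$ whenever $a'-a=\sigma$.
\end{enumerate}

If $\rho=1$, take $K=1$ and $k=\lceil L\rceil$, and let $\mu_0(a)$ be the base-$q$ expansion of $a$.

Let $\rho\geq2$. Apply Theorem~\ref{thm:tf} to the binary alphabet with $p=3/4$, and take any codeword. This gives an absolute constant $K_0$ such that, for every $K\geq K_0$, some binary word $(g_i)_{i\in\Z_K}$ differs from each of its nontrivial cyclic shifts in at least $K/4$ places. Set
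\[
K=\max\left\{K_0,4\rho,\left\lceil\sqrt{\rho L}\right\rceil\right\},\quad
m=\left\lceil\frac{L}{K-\rho}\right\rceil+4,
\]
and put $H=q^m$ and $k=m+1$. Let $P$ be the least prime with $P\geq\max\{n,H\}$, and draw $\beta_0,\dots,\beta_{K-1}$ independently and uniformly from $I_P$. Let $\mu_i(a)$ consist of $g_i$ followed by the $m$ base-$q$ digits of
\[
\left\lfloor (\beta_i a\bmod P)\,H/P\right\rfloor.
\]
The first symbol ensures (A).

If $\mu_i(a)=\mu_i(a+\sigma)$ for some $a$, then $\beta_i\sigma$ is congruent modulo $P$ to an integer of absolute value less than $P/H$. This event is the same for $\sigma$ and $-\sigma$. For $0<|\sigma|<n$, it has probability at most $(2P/H+1)/P\leq3/H\leq q^{2-m}$, independently for different $i$. Since $(m-2)(K-\rho)\geq L+3K/2$, property (B) fails with probability at most
\[
n2^Kq^{-(m-2)(K-\rho)}\leq2^Kq^{-3K/2}\leq2^{-K/2}.
\]
Fix a choice for which (B) holds. We have
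\[
K(k+4000)\leq L+\frac{\rho L}{K-\rho}+4006K.
\]
So, both for $\rho=1$ and for $\rho\geq2$,
\begin{equation}\label{eq:count}
K(k+4000)\leq L+O\left(\rho+\sqrt{(\rho-1)L}\right)
\end{equation}
with an absolute implied constant.

Suppose first that $n<4000K(k+16)$. Then $n=O(\rho+L)$ by \eqref{eq:count}, and hence $n=O(\rho)$ because $L\leq\log_2n$. Any one word of a code of index $\rho$ forms a systematic code of redundancy $n=O(\rho)$, and the distance to that word is an alignment test. This proves the theorem in this case.

Otherwise $w=\lfloor n/K\rfloor\geq4000(k+16)$. Put $s_i=\lfloor in/K\rfloor$. The \textit{slots} $[s_i,s_i+w)$, $i\in I_K$, are disjoint subsets of $I_n$. Take $J=\bigcup_{i\in I_K}(s_i+J_0)$ as the check set, and encode by applying Lemma~\ref{lem:cell} with $\mu=\mu_i$ in the $i$th slot. By \eqref{eq:count}, the redundancy is as claimed.

Call the $i$th slot of a word \textit{valid} if it holds a cell whose message is the value of $\mu_i$ at its base. Let $D$ count the invalid slots. It vanishes on codewords and changes by at most $1$ when one symbol is changed. Both $D$ and the encoder take time $O(Kw)=O(n)$.

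It remains to show that $D\geq\rho$ on splices. Write two codewords on $[0,2n)$ and consider the window $[t,t+n)$ with $1\leq t\leq n-1$. Since $s_{i+K}=s_i+n$, the two codewords have cells starting at $s_0,\dots,s_{2K-1}$. Let $j\in\{0,\dots,K\}$ be an integer nearest to $tK/n$. The $i$th slot of the window starts at $t+s_i$, and
\[
|t+s_i-s_{i+j}|\leq\frac{n}{2K}+1\leq\frac{2w}{3}.
\]
Suppose that this slot is valid with base $a$, and let $a'$ be the base of the cell starting at $s_{i+j}$. The two cells are parts of the same stream, so Lemma~\ref{lem:overlap} gives
\[
\mu_i(a)=\mu_{i+j}(a'),\qquad a'-a=t+s_i-s_{i+j}.
\]
If $0<j<K$, property (A) rules this out for at least $\rho$ indices $i$. If $j=0$ or $j=K$, then $\mu_{i+j}=\mu_i$, and $a'-a$ equals $t$ or $t-n$, respectively. Now property (B) rules it out for at least $\rho$ indices. Hence $D$ is an alignment test of margin $\rho$.
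\end{IEEEproof}

\section{The Proof of Theorem \ref{thm:rate}}\label{sec:rate}

As in \cite{TF}, we use random markers, but we use several and label them by the elements of a tournament. The sender picks a label that beats the label of every marker with which the payload is noticeably correlated. This use of a tournament is borrowed from the bounded time-stamps of Israeli and Li \cite{IL}. When two frames overlap, one of their labels fails to beat the other, and that frame cannot resemble the marker of the other frame.

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
For (ii), we may assume $r\leq\rho/\theta$. The last two terms of \eqref{eq:few} are then $o(\rho)$, and the claim follows.

We turn to (i). Fix $\varepsilon\in(0,\eta/5)$ and put
\[
p_0=\frac{\rho}{(\theta-5\varepsilon)n},\quad
\kappa=\left\lceil\frac1\varepsilon\right\rceil,\quad
b=\left\lfloor\frac{\kappa}{p_0}\right\rfloor,\quad
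p=\frac{\kappa}{b}.
\]
Then $p_0\leq1$, $b\geq\kappa$, and $p_0\leq p\leq(1+\varepsilon)p_0$. Let
\[
J=\{i\in I_n\mid (i\bmod b)<\kappa\},\qquad r=|J|.
\]
For $m\leq n$, the first $m$ positions contain between $pm$ and $pm+\kappa$ elements of $J$. Hence any $m$ consecutive positions of $I_n$ contain at least $pm-\kappa$, and
\begin{equation}\label{eq:r}
\frac{\rho}{\theta-5\varepsilon}\leq r\leq\frac{(1+\varepsilon)\rho}{\theta-5\varepsilon}+\kappa.
\end{equation}
Let $T$ be a tournament given by Theorem~\ref{thm:erdos} for $N=\lceil2b/\varepsilon^2\rceil$. Since $b=O(n/\rho)$ and $\rho/\sqrt n\to\infty$, we have $\ln(n|T|)=o(\rho)$.

\textit{The markers.} For each label $\ell\in T$, draw $c_\ell\colon J\to\Z_q$ with independent uniform symbols. For $s\in\Z_q$, let $\phi(s)\in\mathbb{R}^q$ be the $s$th unit vector minus $(1/q,\dots,1/q)$. Then $\langle\phi(s),\phi(s')\rangle$ is $\theta$ if $s=s'$ and $-1/q$ otherwise. For a word $\bs{y}$, put $\phi(\bs{y})=(\phi(y_i))_{i\in I_n}$. For $|t|<n$, let $v_{t,\ell}\in(\mathbb{R}^q)^n$ have $i$th component $\phi(c_\ell(i-t))$ if $i-t\in J$, and $0$ otherwise. Write $\langle\cdot,\cdot\rangle_X$ for the inner product restricted to the components in $X$, and put $\bar J=I_n\setminus J$.

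With probability tending to $1$,
\begin{equation}\label{eq:orth}
\langle v_{t,\ell},v_{t',\ell'}\rangle_X\leq\varepsilon^2r/2
\end{equation}
for all $(t,\ell)\neq(t',\ell')$ and $X\in\{J,\bar J\}$. To see this, note that the left side is a sum of at most $r$ terms, each being the indicator that two distinct random symbols agree, minus $1/q$. The pairs of symbols compared form disjoint paths. Their differences are therefore independent and uniform, and the terms are independent with mean zero. By Theorem~\ref{thm:hoeffding}, some instance of \eqref{eq:orth} fails with probability at most $2(2n|T|)^2e^{-\varepsilon^4r/2}=o(1)$. Fix markers that satisfy \eqref{eq:orth}.

\textit{The encoder.} Given the payload of a word $\bs{z}$, call a pair $(t,\ell')$ with $0<|t|<n$ a \textit{threat} if $\langle\phi(\bs{z}),v_{t,\ell'}\rangle_{\bar J}>\varepsilon r$. Consider $m\geq1$ threats whose shifts $t$ are congruent modulo $b$. Their vectors are supported on the same $\kappa$ residue classes modulo $b$, and any $\kappa$ classes contain at most $r$ elements of $I_n$. The Cauchy--Schwarz inequality, applied to the sum of these vectors, together with \eqref{eq:orth} gives
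\[
(m\varepsilon r)^2<r\left(mr+m^2\varepsilon^2r/2\right).
\]
So $m<2/\varepsilon^2$, and there are at most $N$ threats in all.

The encoder takes the first label $\ell$ that beats the labels of all threats and writes $c_\ell$ on $J$. We call $\ell$ the label of the resulting codeword $\bs{z}$. If $\ell$ does not beat $\ell'$, which includes the case $\ell'=\ell$, then no pair $(t,\ell')$ is a threat. For such $\ell'$ and $0<|t|<n$, we get
\begin{equation}\label{eq:low}
\langle\phi(\bs{z}),v_{t,\ell'}\rangle\leq\varepsilon r+\langle v_{0,\ell},v_{t,\ell'}\rangle_J\leq2\varepsilon r.
\end{equation}

\textit{The test.} For $0<|t|<n$, let $O_t=I_n\cap(I_n+t)$. If $\ell$ beats $\ell'$, define
\[
F_{t,\ell,\ell'}(\bs{y})=|\{i\in J\cap O_t\mid y_i\neq c_\ell(i)\}|.
\]
Otherwise, define
\[
F_{t,\ell,\ell'}(\bs{y})=\langle\phi(\bs{y}),v_{t,\ell'}\rangle-2\varepsilon r.
\]
This function depends only on the symbols in $O_t$ and changes by at most $1$ when one of them is changed. By \eqref{eq:low}, it is at most $0$ on codewords with label $\ell$.

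Suppose that $y_i=x_{i-t}$ for all $i\in O_t$, where $\bs{x}$ is a codeword with label $\ell'$. We claim that, for every $\ell$,
\begin{equation}\label{eq:high}
F_{t,\ell,\ell'}(\bs{y})\geq\theta(p|O_t|-\kappa)-2\varepsilon r.
\end{equation}
If $\ell$ does not beat $\ell'$, this holds because $\bs{y}$ contains the shifted marker of $\bs{x}$, so that $\langle\phi(\bs{y}),v_{t,\ell'}\rangle=\theta|(J+t)\cap I_n|$. If $\ell$ beats $\ell'$, then $\ell'$ does not beat $\ell$. Applying \eqref{eq:low} to $\bs{x}$ gives
\[
\theta|J\cap O_t|-F_{t,\ell,\ell'}(\bs{y})=\langle\phi(\bs{x}),v_{-t,\ell}\rangle\leq2\varepsilon r,
\]
and \eqref{eq:high} follows again.

Now let
\[
D(\bs{y})=\min_{\ell\in T}\ \max_{\substack{1\leq t<n\\ \ell',\ell''\in T}}\bigl(F_{-t,\ell,\ell'}(\bs{y})+F_{n-t,\ell,\ell''}(\bs{y})\bigr).
\]
The sets $O_{-t}$ and $O_{n-t}$ partition $I_n$, so changing one symbol changes $D$ by at most $1$. On a codeword, taking $\ell$ to be its label shows that $D\leq0$. On a splice, take its shift $t$ and the labels $\ell',\ell''$ of its two codewords. For large $n$, two applications of \eqref{eq:high} give, whatever $\ell$ is, a sum of at least
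\begin{align*}
\theta(pn-2\kappa)-4\varepsilon r&\geq(\theta-4\varepsilon)r-3\kappa\\
&\geq(\theta-5\varepsilon)r\geq\rho.
\end{align*}
Thus $D$ is an alignment test of margin $\rho$. The code has at most $|T|=e^{o(\rho)}$ markers. Letting $\varepsilon$ tend to $0$ sufficiently slowly in \eqref{eq:r} proves (i).

For (iii), take $\rho=\lceil\delta n\rceil$ and $\eta=(\theta-\delta)/2$, and fix $\varepsilon<\eta/5$ so small that $(1+\varepsilon)\delta/(\theta-5\varepsilon)<1-R$. By \eqref{eq:r}, the rate is at least $R$ for large $n$. Here $b$, and hence $|T|$, is bounded. The encoder and the test need a bounded number of convolutions and prefix sums of length $O(n)$, which take time $O(n\log n)$ with the fast Fourier transform.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We showed that an arbitrary payload can be given any attainable comma-free index $\rho$ by adding $\Theta(\rho+\log_q n)$ symbols in fixed positions, and that this order is optimal. The square-root bounds of Levenshtein and Bassalygo are thus limits of constant and affine markers. Separating synchronization from error correction does not require that cost.

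As an application, fix $q$ and take any $q$-ary codes of length $m$ and minimum distance $d$, where $d\to\infty$ and $d=o(m)$. By Theorems~\ref{thm:tf} and \ref{thm:main}, there is a systematic code of index $d$ and length $n=m+O(d+\log m)$ with at least $m$ payload positions. Placing the given codewords in these positions, padded with zeros, yields a code with minimum distance and comma-free index both at least $d$. Once a frame is located, the original decoder applies unchanged. With $f=\lfloor(d-1)/2\rfloor$, the sphere-packing bound shows that the given code already has redundancy at least $f\log_q(m/f)$, and
\[
d+\log m=o\left(f\log_q(m/f)\right).
\]
Synchronization therefore multiplies the redundancy of every such code by only $1+o(1)$, whereas a DSS would add $\Omega(\sqrt{dm})$ symbols. The same codes can replace DSSes in the construction of phase detection sequences \cite{WHS} given in \cite{TF}, which uses only the minimum distance, the comma-free index, and direct access to the payload.

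Some questions remain open. At constant relative index $\delta\in(0,\theta)$, we have placed the best asymptotic rate of a systematic code between $1-\delta/\theta$ and $1-\delta$, but we have not determined it. For fixed $\rho\geq2$, we do not know whether the term of order $\sqrt{\log_q n}$ in Theorem~\ref{thm:main} is necessary. Finally, the constant in Theorem~\ref{thm:main} and the number of markers in Theorem~\ref{thm:rate} are large, and it would be useful to have versions suited to short frames.

\end{document}
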